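# THE COMPLEXITY OF SHADOW PRICES IN SUBGRADIENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

When the perturbation function of a nonsmooth, convex program has bounded curvature, the ergodic multipliers of a subgradient method yield the shadow prices to Euclidean accuracy $\delta$ after $O(\delta^{-4})$ subgradient evaluations. This is the square of what the optimal value requires. We ask how much of this cost any method can avoid, when the objective is Lipschitz, the $m$ constraints are known, and the number of variables is unrestricted.

For perturbation functions that are quadratic on a ball of fixed radius, we show that the deterministic complexity has the exact order $\min\{\delta^{-4},m^2\delta^{-2}\}$. Either ergodic multipliers or central differences are therefore optimal. The same conclusion holds, up to a logarithmic factor, when the Hessian is only Lipschitz; the second term is then $m^{5/2}\delta^{-3}$.

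Randomization overcomes this bound. In the quadratic case, a randomized method of multipliers needs $O(\sqrt m\,\delta^{-3}\log^2(1/\delta))$ evaluations. For $m\approx1/\delta$ this is about $\delta^{-7/2}$, while every deterministic method needs order $\delta^{-4}$. Ergodic multipliers become optimal among randomized methods too when $m$ reaches $\delta^{-2}$, up to logarithmic factors. Below that threshold, our randomized upper and lower bounds do not match in general.

KEY WORDS: Nonsmooth minimization, subgradient optimization, ergodic multipliers, sensitivity analysis, oracle complexity, randomization

## 1 INTRODUCTION

A subgradient method does not directly report what a change in a right-hand side would cost. Larsson, Patriksson and Strömberg (1998, Thm. 5.6 and Cor. 5.7) showed that this information can be recovered by averaging the multipliers of the projection steps, provided that the perturbation function is differentiable. One run then prices all the constraints. The obvious alternative is to solve two perturbed programs for each constraint and form difference quotients.

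It is natural to look for a better method between these two, one that moves the right-hand side, reuses earlier work, and combines values with multipliers. We prove that, in the worst case over the classes defined below, no deterministic method gains more than a constant or a logarithmic factor in this way. We also construct a randomized method that does gain a power of the accuracy, for a range of values of $m$. Thus randomization helps in the sensitivity analysis of a nonsmooth, convex program, although it is known not to help in its solution.

## 2 BACKGROUND and BASIC CONCEPTS

Let $B=\{x\in\Re^n\mid\|x\|\le2\}$ and $U=\{u\in\Re^m\mid\|u\|\le1\}$. Norms are Euclidean, or the induced operator norms. Partition $\{1,\dots,m\}$ into $\mathcal I$ and $\mathcal E$, and let

$$X(u)=\{x\in B\mid a_i(x)\le u_i,\ i\in\mathcal I;\quad a_j(x)=u_j,\ j\in\mathcal E\},$$

where the $a_i$ are convex and differentiable and the $a_j$ are affine. For a convex function $f:\Re^n\to\Re$, the *perturbation function* is

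$$\text{[P]}\qquad v(u)=\min_{x\in X(u)}f(x).$$

The vector of *shadow prices* is $p^*=\nabla v(0)$.

**Definition 2.1.** Let $L\ge32$ and $0\le M\le1$. The class $\mathcal P(m,L,M)$ consists of the programs [P], in any dimension $n$, for which

- all subgradients of $f$ at points of $B$ have norm at most $L$;
- on $U$, the function $v$ is finite and twice continuously differentiable, $\|\nabla^2v\|\le2$, and $\nabla^2v$ is $M$-Lipschitz.

For $M=0$, the function $v$ is quadratic on $U$. No smoothness is required of $f$.

A *method* knows the parameters and the constraints. It may make a *call* at any $x\in\Re^n$, and then receives $f(x)$ and a subgradient $\gamma(x)$. The selection $\gamma$ is fixed and is part of the instance. All other computation is free.

Let $N_{\rm det}$ be the least number of calls with which a deterministic method finds $p^*$ within distance $\delta$ on every instance of the class. Let $N_{\rm ran}$ be the corresponding number for randomized methods that succeed with probability at least $2/3$ on every instance.

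Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We assume that $0<\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$, and write

$$H=1+M/\delta,\qquad q=\log(2L^2\delta^{-4}).$$

The subgradient method starts at $x^0\in X(0)$ and sets

$$x^{s+\frac12}=x^s-\alpha_s\gamma(x^s),\qquad x^{s+1}=\mathtt{proj}(x^{s+\frac12},X(0)).\tag{1}$$

Let $\lambda^s\in\Re^m$ be a multiplier vector for the minimization of $\frac12\|x-x^{s+\frac12}\|^2$ over $X(0)$. One exists because $X(u)\neq\emptyset$ near $u=0$. The *ergodic multipliers* are $\mu^t=\sum_{s<t}\lambda^s/\sum_{s<t}\alpha_s$. The following bounds use only standard arguments.

**Proposition 2.2 (Two elementary methods).** *If $t\ge16L^2$ and $\alpha_s=4/(L\sqrt t)$ for $s<t$, then $\|\mu^t+p^*\|\le4(L^2/t)^{1/4}$. Further,*

$$N_{\rm det}\le CL^2\min\{\delta^{-4},\ m^2\delta^{-2}+Mm^{5/2}\delta^{-3}\}.\tag{2}$$

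**Proof.** For $x\in X(u)$, the optimality conditions of the projection give $(x^{s+\frac12}-x^{s+1})^T(x-x^{s+1})\le u^T\lambda^s$. Hence

$$\|x^{s+1}-x\|^2\le\|x^s-x\|^2-2\alpha_s(f(x^s)-f(x))+\alpha_s^2L^2+2u^T\lambda^s.$$

Let $\varphi_t$ be the mean of $f(x^0),\dots,f(x^{t-1})$, and let $\varepsilon=4L/\sqrt t\le1$. Summation yields, for $u\in U$,

$$v(0)\le\varphi_t\le v(u)+u^T\mu^t+\varepsilon\le v(0)+u^T(p^*+\mu^t)+\|u\|^2+\varepsilon.$$

Taking $u$ of length $\sqrt\varepsilon$, opposite to $p^*+\mu^t$, proves the first claim and the first term of (2).

Next, let $\rho=\max\{1,M\sqrt m/\delta\}^{-1/2}$. For each of the $2m$ points $u$ of norm $\rho$ on the coordinate axes, run (1) on $X(u)$ with $t=\lceil16L^2m/(\rho\delta)^2\rceil$. The mean objective value lies in $[v(u),v(u)+4L/\sqrt t]$. Each central difference therefore has error at most $M\rho^2/6+2L/(\rho\sqrt t)\le\delta/\sqrt m$. □

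The central result of the paper (Thms. 3.4 and 3.6) is the converse

$$N_{\rm det}\ge cL^2\min\{\delta^{-4},\ m^2\delta^{-2}+Mm^{5/2}\delta^{-3}q^{-9/2}\}.\tag{3}$$

For randomized methods we obtain (Thms. 4.3 and 5.1)

$$cL^2\min\{\delta^{-4},\ Hm\delta^{-2}/q\}\le N_{\rm ran}\le CL^2\sqrt{Hm}\,\delta^{-3}\log^2(1/\delta).\tag{4}$$

The instances that defeat $T$ calls have $m+O(T)$ variables and linear equality constraints. Inequality constraints are treated in Remark 5.3.

Accuracy guarantees for averaged dual information are given by Nesterov (2009) and Nemirovski et al. (2010). They concern the duality gap, and the first part of Prop. 2.2 is the usual conversion of such a gap into a distance. For finding an $\varepsilon$-optimal point in high dimension, order $\varepsilon^{-2}$ calls are necessary with or without randomization (Nemirovski and Yudin, 1983; Garg et al., 2020). Mehmood and Ochs (2020) derive convergence rates for gradients of value functions under structural assumptions on the objective.

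For smooth functions observed with random noise, related minimax bounds are due to Polyak and Tsybakov (1990) and Shamir (2013); the latter finds a quadratic dependence on the dimension for quadratic functions. These bounds do not apply here, since our methods receive exact values and subgradients of $f$.

Separations between deterministic and randomized methods are known for finite sums accessed one term at a time (Woodworth and Srebro, 2016) and for nonconvex functions (Kornowski and Shamir, 2022). We are not aware of an earlier polynomial separation for a convex program with an exact first-order oracle for the whole objective.

Sec. 3 proves (3). The randomized method is developed in Sec. 4. Sec. 5 gives lower bounds for randomized methods and for methods with feasible iterates, and Sec. 6 states what remains open.

## 3 MAIN THEORETICAL RESULTS

### 3.1 Preliminaries

In all our hard instances, $x=(y,z)$ with $y\in\Re^m$, and the constraints are $y=u$. On $U$, the perturbation function will equal

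$$v_w(y)=\tfrac12\|y\|^2+w(y)$$

for a small function $w$, so that $p^*=\nabla w(0)$.

Fix a smooth $\chi:\Re\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $p\in\Re^m$ and $h>0$, let

$$w_p(y)=\chi(\|y\|^2/h^2)\,p^Ty.$$

Such cutoffs are common in derivative-free lower bounds (e.g., Loginov et al., 2026). Differentiation along lines, polarization and scaling give an absolute constant $C_0\ge1$ with $\|\nabla^kw_p\|\le C_0\|p\|h^{1-k}$ for $k=1,2,3$. We fix

$$h=\min\{1,(2C_0\delta/M)^{1/2}\},\qquad \ell=5C_0\delta,\qquad \varepsilon_j=4^j(56\ell)^2,\quad j\ge0,$$

where $h=1$ if $M=0$. Note that $h^{-2}\ge cH$. We take $\delta_0$ so small that $\varepsilon_0\le1$, which implies $\ell\le1$ and $16\delta\le1$.

**Definition 3.1.** A twice continuously differentiable function $w$ on $\Re^m$ is *admissible* if $\|\nabla w\|\le\ell$ and $\|\nabla^2w\|\le1$ everywhere, and $\nabla^2w$ is $M$-Lipschitz on $U$.

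If $w$ is admissible, then so is $-w$, and $v_w$ is a convex function with the properties required of $v$ in Def. 2.1.

**Lemma 3.2.** *If $\|p\|=2\delta$, then $w_p$ is admissible, $\nabla w_p(0)=p$, and $|w_p|\le4h\delta$.*

**Proof.** We have $\|\nabla w_p\|\le\ell$ and $\|\nabla^2w_p\|\le\max\{2C_0\delta,(2C_0\delta M)^{1/2}\}\le1$. If $h=1$, then $w_p$ is linear on $U$. Otherwise, $\|\nabla^3w_p\|\le M$. The remaining claims are immediate. □

We use two facts from probability. If $G_1,\dots,G_k$ are centred and jointly Gaussian, then (Šidák, 1967)

$$\Pr(|G_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|G_i|\le t_i).\tag{5}$$

If $\theta$ is uniform on the unit sphere of a $\nu$-dimensional subspace, then for every vector $y$ and $t>0$ (e.g., Ball, 1997, Le. 2.2),

$$\Pr(|\theta^Ty|>t\|y\|)\le2e^{-\nu t^2/2}.\tag{6}$$

### 3.2 A resisting oracle for the perturbation function

The next lemma is the main step. Informally, a deterministic method with fewer than $cL^2\delta^{-4}$ calls learns no more than a list of approximate values of $v$, and pays separately for each of them. Fresh orthogonal directions are the classical device of Nemirovski and Yudin (1983). The new difficulty is to use them for all right-hand sides at once, while keeping $f$ jointly convex and prescribing $v$ exactly.

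**Lemma 3.3.** *Let the integers $T\ge1$, $J\ge0$ and the positive numbers $k_1,\dots,k_J$ satisfy*

$$72T\varepsilon_0^2\le L^2,\qquad \varepsilon_J\le1,\qquad\sum_{j=1}^Jk_j\varepsilon_j^2\le L^2/80.\tag{7}$$

*For every deterministic method making $T$ calls in dimension $m+2T$, there are a nonempty set $S\subset\Re^m$ and subsets $D_1,\dots,D_J$ of $S$ with*

$$|S|\le2T,\qquad\sum_{j=1}^Jk_j|D_j|\le T,\tag{8}$$

*that have the following property. For each admissible $w$ such that*

$$|w|\le\varepsilon_J\text{ on }S,\qquad |w|\le\varepsilon_j/8\text{ on }D_j,\quad j=1,\dots,J,\tag{9}$$

*there is an instance in $\mathcal P(m,L,M)$ with $v=v_w$ on $U$, and the method receives the same answers on all these instances.*

**Proof.** Put $r_j=7\sqrt{\varepsilon_j}$, $K_0=T$, and $K_j=\lceil k_j\rceil$ for $j\ge1$. By (7) and $L\ge32$,

$$36\sum_{j=0}^JK_j\varepsilon_j^2\le\frac{L^2}2+\frac{36L^2}{80}+36\cdot\frac{16}{15}\le L^2.\tag{10}$$

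*The answers.* The sets $D_j$ are initially empty and grow during the run. A point $s\in\Re^m$ is *blocked at level* $j\ge1$ if it lies at distance less than $2r_j$ from a point of $D_j$. No point is blocked at level $0$.

Just before call $t$, define $\beta_t(s)=\varepsilon_j$, where $j\le J$ is the highest level at which $s$ is not blocked. The blocked sets are open and increasing. Thus $\beta_t$ is upper semicontinuous, and $\beta_{t+1}\le\beta_t$.

Let call $t$ be made at $x^t=(y^t,z^t)$. Choose

$$s^t\in\arg\max_{s\in\Re^m}\{\beta_t(s)-\tfrac12\|y^t-s\|^2\},$$

and say that the call has *level* $j$ if $\beta_t(s^t)=\varepsilon_j$. Choose a unit vector $b^t\in\Re^{2T}$ orthogonal to $z^1,\dots,z^t$ and $b^1,\dots,b^{t-1}$. Define the affine function

$$F_t(y,z)=\tfrac12\|y\|^2-\tfrac12\|y-s^t\|^2+\beta_t(s^t)+\tfrac L2(b^t)^Tz.$$

Answer with the value $\max_{i\le t}F_i(x^t)$ and the gradient of the first $F_i$ that attains it.

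Finally, if the call has level $j\ge1$, and at least $K_j$ calls $i\le t$ of level $j$ satisfy $\|s^i-s^t\|<r_j$, add $s^t$ to $D_j$. After the last call, let $S$ consist of all the points $y^t$ and $s^t$.

*Counting.* A point added to $D_j$ was not blocked at level $j$, so the points of $D_j$ are at least $2r_j$ apart. The groups of calls that caused their addition are therefore disjoint, which proves (8).

Moreover, an open ball of radius $r_j/2$ contains $s^t$ for at most $K_j$ calls of level $j$. This is trivial for $j=0$. For $j\ge1$, the $K_j$-th such point enters $D_j$ and blocks the whole ball at level $j$.

*The instance.* Let $w$ be admissible and satisfy (9). We claim that

$$|w(s)|\le\beta_t(s),\qquad s\in S,\quad t=1,\dots,T.\tag{11}$$

If $\beta_t(s)=\varepsilon_J$, this is part of (9). If $\beta_t(s)=\varepsilon_j$ with $j<J$, then $s$ is blocked at level $j+1$. Since $\ell\le\sqrt{\varepsilon_j}/56$,

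$$|w(s)|\le\varepsilon_{j+1}/8+2r_{j+1}\ell=\varepsilon_j/2+28\ell\sqrt{\varepsilon_j}\le\varepsilon_j.$$

Now define the convex function

$$f(y,z)=\max\{F_1(y,z),\dots,F_T(y,z),v_w(y)\},$$

and let $\gamma$ select the gradient of the first active function in this list.

For $i\ge t$ we have $(b^i)^Tz^t=0$ and $\beta_i\le\beta_t$. The choice of $s^t$ then gives $F_i(x^t)\le F_t(x^t)$. By the same choice and (11),

$$F_t(x^t)\ge\tfrac12\|y^t\|^2+\beta_t(y^t)\ge v_w(y^t).$$

Hence the answers given above, which do not depend on $w$, are those of $f$ and $\gamma$.

*The perturbation function.* Let call $t$ have level $j$, and put $d=\|y-s^t\|$. By (11) and $\ell d\le\ell^2+d^2/4$,

$$F_t(y,0)-v_w(y)\le2\varepsilon_j+\ell d-d^2/2\le3\varepsilon_j-d^2/4.\tag{12}$$

The right-hand side is positive only if $d<\sqrt{12\varepsilon_j}<r_j/2$. For fixed $y$, this occurs for at most $K_j$ calls of level $j$. Given $u\in U$, set

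$$z=-\frac2L\sum_{t=1}^T\max\{0,F_t(u,0)-v_w(u)\}\,b^t.$$

By (10), $\|z\|^2\le4L^{-2}\sum_j9K_j\varepsilon_j^2\le1$, so $(u,z)\in X(u)$. Also $F_t(u,z)\le v_w(u)$ for all $t$. Since $f(u,\cdot)\ge v_w(u)$, we conclude that $v(u)=v_w(u)$.

*The subgradient bound.* On $B$ we have $\|\nabla v_w\|\le3$. If $F_t$ is active at $(y,z)\in B$, then (12) gives $0\le3-d^2/4+L$. Thus $\|s^t\|\le2+2\sqrt{3+L}\le L/2$, and $\nabla F_t=(s^t,Lb^t/2)$ has norm at most $L$. □

### 3.3 Optimality of the two elementary methods

Condition (9) is symmetric in $w$. To defeat the method, it therefore suffices to find one admissible $w$ that satisfies (9) and has $\|\nabla w(0)\|>\delta$: no output is within $\delta$ of both $\nabla w(0)$ and $-\nabla w(0)$. The use of (5) to find a long vector in an intersection of slabs follows Gluskin (1989).

**Theorem 3.4 (Deterministic lower bound).** *It holds that $N_{\rm det}\ge cL^2\min\{\delta^{-4},Hm^2\delta^{-2}\}$. In particular, (2) is sharp up to an absolute constant when $M=0$, even if it is known that $\nabla^2v=I$ on $U$.*

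**Proof.** Consider a method with $T\le cL^2\min\{\delta^{-4},m^2/(h\delta)^2\}$ calls, where $c$ is sufficiently small. Let $J\ge0$ be minimal with $\varepsilon_J\ge4h\delta$. Then $\varepsilon_J\le\max\{\varepsilon_0,16\delta\}\le1$. Put

$$\sigma=\frac{144h\delta}{\sqrt m},\qquad\theta_j=\min\{1,(\sigma/\varepsilon_j)^4\},\qquad k_j=\frac{L^2\theta_j}{200\sigma^2}.$$

Summing two geometric series gives $\sum_j\theta_j\varepsilon_j^2/\sigma^2\le32/15$. Thus (7) holds, and Le. 3.3 yields

$$\sum_j\theta_j|D_j|\le200\sigma^2T/L^2\le m/100.\tag{13}$$

Let $E$ be the subspace of vectors $p$ for which $w_p$ vanishes on every $D_j$ with $\theta_j=1$. By (13), its dimension $\nu$ is at least $0.99m$.

Let $p$ be centred Gaussian on $E$ with covariance $(16\delta^2/\nu)I$. For every $y$, the standard deviation of $w_p(y)$ is at most $8h\delta/\sqrt\nu\le\sigma/16$. If $\theta_j<1$, Markov's inequality for the fourth moment gives

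$$\Pr(|w_p(y)|\le\varepsilon_j/8)\ge1-3\theta_j/16\ge e^{-\theta_j}.$$

By (5) and (13), all the conditions on the sets $D_j$ in (9) hold with probability at least $e^{-m/100}$. The Chernoff bound for a chi-square variable gives

$$\Pr(\|p\|\le2\delta)=\Pr(\chi^2_\nu\le\nu/4)\le(e^{3/4}/4)^{\nu/2}\le e^{-0.3m}.$$

Hence some $p$ with $\|p\|>2\delta$ satisfies these conditions, and still does so after being scaled to length $2\delta$. By Le. 3.2, $w_p$ is then admissible, satisfies all of (9), and has $\|\nabla w_p(0)\|=2\delta$. □

When $M>0$, the function $w$ can also be adapted to the set $S$. We use the inverse distance weights of Shepard (1968), with an exponent of order $\log|S|$.

**Lemma 3.5.** *Let $1\le|S|\le e^q$ and $\rho>0$. Define*

$$d_s(y)=(\rho^2+\|y-s\|^2)^{1/2},\qquad\pi_s=\frac{d_s^{-2q}}{\sum_{s'\in S}d_{s'}^{-2q}},\qquad\Pi(y)=\sum_{s\in S}\pi_s(y)s.$$

*Then $\|s-\Pi(s)\|\le4\rho$ on $S$. If $|p^T(s-s')|\le\kappa\|s-s'\|$ for all $s,s'\in S$, then, for an absolute constant $C_1\ge1$,*

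$$\|\nabla^k(p^T\Pi)\|\le C_1\kappa q^k\rho^{1-k},\qquad k=1,2,3.$$

**Proof.** Fix $y$, and let $s_*$ attain $d=\min_sd_s(y)\ge\rho$. If $d_s>ed$, then $\pi_sd_s\le d(d/d_s)^{2q-1}\le de^{-q}$. Therefore

$$\sum_s\pi_sd_s\le(e+1)d\le4d.$$

For $y\in S$ we have $d=\rho$, and the first claim follows.

Along any unit direction at $y$, the $k$-th derivative of $\log d_s^2$ is bounded by $2(k-1)!/d^k$. The chain and quotient rules then give $|\pi_s^{(k)}|\le C(q/d)^k\pi_s$ for $k\le3$. Since $\sum_s\pi_s^{(k)}=0$ and $\|s-s_*\|\le2d_s$,

$$|(p^T\Pi)^{(k)}|=\Big|\sum_s\pi_s^{(k)}p^T(s-s_*)\Big|\le C\kappa q^kd^{1-k}\le C\kappa q^k\rho^{1-k}.$$

Polarization completes the proof. □

**Theorem 3.6 (Lipschitz Hessians).** *The bound (3) holds for all $M\in[0,1]$.*

**Proof.** By Thm. 3.4 we may assume that $M>0$. Put

$$\kappa=16\delta\sqrt{q/m},\qquad\rho^2=C_1\kappa q^3/M.$$

Then $m/(\kappa\rho)^2$ is a constant multiple of $Mm^{5/2}\delta^{-3}q^{-9/2}$. In view of Thm. 3.4, it suffices to defeat

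$$T\le cL^2\min\{\delta^{-4},m/(\kappa\rho)^2\}$$

calls. If $m<(16C_1)^2q^3$ or $\rho>1$, that theorem already does so. In the remaining case, $C_1\kappa q\le\delta$ and $\rho\le1$.

Let $J\ge0$ be minimal with $\varepsilon_J\ge4\kappa\rho$, and let $k_j=L^2/(100\varepsilon_J^2)$. Then (7) holds, and we apply Le. 3.3. If $J\ge1$, then $\varepsilon_J<16\kappa\rho$, so for small $c$ we have $\sum_j|D_j|\le m/2$. This is trivial for $J=0$. Also $|S|\le2T\le e^q$.

Construct $\Pi$ as in Le. 3.5. The subspace orthogonal to all the vectors $s-\Pi(s)$, $s\in\bigcup_jD_j$, has dimension at least $m/2$. Choose $p$ uniformly on its sphere of radius $4\delta$.

By (6), for a fixed vector $y$ the inequality $|p^Ty|\le\kappa\|y\|$ fails with probability at most $2e^{-4q}$. There are at most $e^{2q}$ nonzero vectors of the forms $s-s'$ and $s-\Pi(s)$ with $s,s'\in S$. Hence some $p$ satisfies the inequality for all of them.

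Let $w(y)=p^T(y-\Pi(y))$. It vanishes on each $D_j$, and $|w|\le4\kappa\rho\le\varepsilon_J$ on $S$. By Le. 3.5,

$$\|\nabla w-p\|\le\delta,\qquad\|\nabla^2w\|\le M\rho/q\le1,\qquad\|\nabla^3w\|\le M.$$

Thus $w$ is admissible, satisfies (9), and has $\|\nabla w(0)\|\ge3\delta$. □

## 4 A RANDOMIZED METHOD OF MULTIPLIERS

An error of order $\tau$ in the perturbation function can cause an error of order $\sqrt\tau$ in a multiplier. If the multiplier error is the gradient of a small function, however, it nearly cancels when averaged over a ball. Regularization gives the error this form, and sampling computes the average.

The method uses the regularized subproblems of the proximal method of multipliers (Rockafellar, 1976). The multilevel estimation of their solutions follows Asi et al. (2021).

### 4.1 Preliminaries

Let $Z=\{(x,u)\mid u\in U,\ x\in X(u)\}$, which is a known compact, convex set. For $\tau\ge0$ and $s\in\Re^m$, define

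$$\psi(x,u)=\tfrac\tau2\|x\|^2+\|u\|^2-s^Tu,\qquad\Phi_\tau(s)=-\min_Z(f+\psi).$$

Let $u_\tau(s)$ be the unique $u$-part of a minimizer. The function $\Phi_\tau$ is conjugate to a strongly convex function with modulus $2$. Hence $\nabla\Phi_\tau=u_\tau$, and this map is $\frac12$-Lipschitz. Since $\|x\|\le2$ on $Z$, comparison of the two objectives and strong convexity give

$$0\le\Phi_0-\Phi_\tau\le2\tau,\qquad\|u_\tau-u_0\|^2\le2\tau.\tag{14}$$

Let $Q=\nabla^2v(0)$, and note that $u_0(p^*)=0$. If $r\le\frac12$ and $\|s-p^*\|\le2r$, then $\|u_0(s)\|\le r$, so that $s=\nabla v(u_0(s))+2u_0(s)$. Taylor's formula gives

$$\|u_0(s)-(Q+2I)^{-1}(s-p^*)\|\le Mr^2/4.\tag{15}$$

**Lemma 4.1.** *If $\xi$ is uniform in the ball $rU$, then $\|\mathbb E(u_\tau-u_0)(s+\xi)\|\le\tau\sqrt m/r$.*

**Proof.** By (14), the function $\Gamma=\Phi_\tau-\Phi_0+\tau$ satisfies $|\Gamma|\le\tau$. For $\theta$ uniform on the unit sphere, the divergence theorem gives

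$$\mathbb E\nabla\Gamma(s+\xi)=\frac mr\,\mathbb E[\Gamma(s+r\theta)\theta].$$

It remains to note that $\mathbb E|y^T\theta|\le m^{-1/2}$ for every unit vector $y$. □

We approximate $u_\tau(s)$ by means of ergodic affine underestimates of $f$. The scheme and its rate are known (cf. Bach, 2015). We include a proof because the two blocks of variables have different moduli of convexity.

**Lemma 4.2.** *For $\tau>0$ and $k\ge1$, a deterministic method with $k$ calls finds a vector $Y$ with $\|Y-u_\tau(s)\|^2\le8L^2/(\tau k)$.*

**Proof.** Start with $f_0=0$. For $k\ge1$, let $(x^k,u^k)$ minimize $f_{k-1}+\psi$ on $Z$, with value $V_{k-1}$, and set

$$l_k(x)=f(x^k)+\gamma(x^k)^T(x-x^k),\qquad f_k=f_{k-1}+\omega_k(l_k-f_{k-1}),\qquad\omega_k=\frac2{k+1}.$$

Let $V^*=\min_Z(f+\psi)$. On $Z$ we have

$$f_{k-1}+\psi\ge V_{k-1}+\tfrac\tau2\|x-x^k\|^2+\|u-u^k\|^2\tag{16}$$

and $l_k-f_{k-1}\ge V^*-V_{k-1}-2L\|x-x^k\|$. Combining these inequalities and minimizing over $\|x-x^k\|$ gives

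$$V^*-V_k\le(1-\omega_k)(V^*-V_{k-1})+2L^2\omega_k^2/\tau.$$

Since $\omega_1=1$, induction yields $V^*-V_k\le8L^2/(\tau(k+1))$.

Now apply (16), with $k+1$ in place of $k$, at the minimizer of $f+\psi$. As $f_k\le f$, we obtain $\|u^{k+1}-u_\tau(s)\|^2\le V^*-V_k$. Take $Y=u^{k+1}$. □

### 4.2 Complexity of the method

**Theorem 4.3 (Randomized upper bound).** *It holds that $N_{\rm ran}\le CL^2\sqrt{Hm}\,\delta^{-3}\log^2(1/\delta)$.*

**Proof.** Set

$$\eta=\delta/140,\qquad r=\tfrac12(1+M/\eta)^{-1/2},\qquad\tau=\eta r/\sqrt m,\qquad\tau_j=2^{-j}\tau.$$

Then $Mr^2\le\eta$ and $r\ge\sqrt{\eta/8}\ge4\eta$, so $\sqrt\tau\le r/2$. Further,

$$1/(\tau\eta^2)\le C\sqrt{Hm}\,\delta^{-3}.\tag{17}$$

If $\tau<\eta^2$, the theorem follows from (17) and the first term of (2). Otherwise, let $J_*\ge0$ be maximal with $\tau_{J_*}\ge\eta^2$.

Let $Y_j(s)$ be the vector of Le. 4.2 after $\lceil4L^2/(\tau\tau_j)\rceil$ calls, so that $\|Y_j-u_\tau\|^2\le2\tau_j$. For the analysis only, put $Y_{-1}=u_0$. Together with (14), this gives

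$$\|Y_j-Y_{j-1}\|^2\le12\tau_j,\qquad j\ge0.\tag{18}$$

*The method.* Use ergodic multipliers to find $s^0$ with $\|s^0-p^*\|\le\sqrt\tau$. Let $W$ be the ball of radius $r/2$ around $s^0$; it contains $p^*$.

In round $J=0,\dots,J_*$, write

$$\bar Y_j(\xi)=\tfrac12\big(Y_j(s^J+\xi)+Y_j(s^J-\xi)\big),\qquad n_j=(J+1)2^{J-j}.$$

Draw new independent points $\xi_{ji}$, uniform in $rU$, and compute

$$\hat u=\frac1{n_0}\sum_{i=1}^{n_0}\bar Y_0(\xi_{0i})+\sum_{j=1}^J\frac1{n_j}\sum_{i=1}^{n_j}(\bar Y_j-\bar Y_{j-1})(\xi_{ji}),\qquad s^{J+1}=\mathtt{proj}(s^J-2\hat u,W).$$

The output is $s^{J_*+1}$.

*The error.* Condition on $s^J$, and decompose

$$\hat u=\frac1{n_0}\sum_{i=1}^{n_0}\bar Y_{-1}(\xi_{0i})+\Delta,\qquad\Delta=\sum_{j=0}^J\frac1{n_j}\sum_{i=1}^{n_j}(\bar Y_j-\bar Y_{j-1})(\xi_{ji}).$$

Since $\|s^J\pm\xi-p^*\|\le2r$, the estimate (15) applies. The terms linear in $\pm\xi$ cancel, so the first average is within $\eta$ of $(Q+2I)^{-1}(s^J-p^*)$.

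The expectation of $\Delta$ telescopes to $\mathbb E(Y_J-u_0)(s^J+\xi)$. By Le. 4.1, independence and (18),

$$\|\mathbb E\Delta\|\le\sqrt{2\tau_J}+\eta,\qquad\mathbb E\|\Delta-\mathbb E\Delta\|^2\le\sum_{j=0}^J\frac{12\tau_j}{n_j}=12\tau_J.$$

As $\eta\le\sqrt{\tau_J}$, the root mean square of $\hat u-(Q+2I)^{-1}(s^J-p^*)$ is at most $7\sqrt{\tau_J}$.

The eigenvalues of $Q$ lie in $[0,2]$, so $\|I-2(Q+2I)^{-1}\|\le\frac12$. With $R_J=(\mathbb E\|s^J-p^*\|^2)^{1/2}$, nonexpansiveness of the projection gives

$$R_{J+1}\le R_J/2+14\sqrt{\tau_J}.$$

Since $49\le70/\sqrt2$, induction yields $R_J\le70\sqrt{\tau_J}$. Thus $R_{J_*+1}\le70\eta=\delta/2$, and the failure probability is at most $1/4$.

*The cost.* The initial estimate takes at most $CL^2/\tau^2$ calls, by Prop. 2.2. Round $J$ takes at most $C(J+1)^2L^2/(\tau\tau_J)$ calls. The total is at most $C(J_*+1)^2L^2/(\tau\eta^2)$. Now use (17) and $J_*\le2\log_2(1/\eta)$. □

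Thms. 3.4 and 4.3 together give the following separation.

**Corollary 4.4 (Randomization lowers the exponent).** *If $M=0$ and $m=\lceil\delta^{-1}\rceil$, then*

$$N_{\rm det}\ge cL^2\delta^{-4},\qquad N_{\rm ran}\le CL^2\delta^{-7/2}\log^2(1/\delta).$$

*If $M=1$ and $m=\lceil\delta^{-1/2}\rceil$, the same holds with $15/4$ in place of $7/2$.*

## 5 LOWER BOUNDS FOR RANDOMIZED AND FEASIBLE-POINT METHODS

Against a randomized method, the instance must be chosen before the run. We hide $v_w$ beneath the random-sign function used by Garg et al. (2020), and adopt their argument for counting revealed signs.

**Theorem 5.1 (Randomized lower bound).** *It holds that $N_{\rm ran}\ge cL^2\min\{\delta^{-4},Hm\delta^{-2}/q\}$.*

**Proof.** Let $\varepsilon=\max\{\ell^2,8h\delta\sqrt{q/m}\}$. It suffices to defeat $T$ calls, where $1\le T\le L^2/(1440\varepsilon^2)$. Note that $2T\le e^q$.

Let $K=40T$. Draw independently a uniform $\zeta\in\{-1,1\}^K$ and a uniform $p$ on the sphere of radius $2\delta$. Put $w=w_p$ and $G=\{s\mid|w(s)|\le\varepsilon\}$, and define the convex functions

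$$\phi(y)=\max_{s\in G}\{s^Ty-\tfrac12\|s\|^2\}=\tfrac12\|y\|^2-\tfrac12\mathtt{dist}(y,G)^2,$$

$$f(y,z)=\max\Big\{v_w(y),\ \phi(y)+\varepsilon+\tfrac L2\max_{k\le K}\zeta_kz_k\Big\}.$$

Since $0\in G$, the subgradients of $\phi$ at $y$ have norm at most $2\|y\|$. Those of $f$ on $B$ are therefore bounded by $L$. With $d=\mathtt{dist}(y,G)$,

$$\phi(y)+\varepsilon-v_w(y)\le2\varepsilon+\ell d-d^2/2\le3\varepsilon.$$

The vector $z=-6\varepsilon\zeta/L$ has norm at most $1$, and thus shows that $v=v_w$ on $U$. The program belongs to $\mathcal P(m,L,M)$, and $p^*=p$.

Fix the random seed of the method. Consider a *reference run* of $T$ calls on the function $\frac12\|y\|^2+\varepsilon+\frac L2\max_k\zeta_kz_k$, which does not involve $p$. To answer a call, scan the indices in order of decreasing $|z_k|$, breaking ties by index, and stop at the first $k$ with $\zeta_kz_k\ge0$. This index attains the maximum, and we return the subgradient $(y,\frac L2\zeta_k\mathbf e_k)$. If the scan does not stop, use the first maximizing index.

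Each answer depends only on the signs inspected so far. A sign inspected for the first time stops the scan with conditional probability at least $1/2$. Hence the expected number of signs ever inspected is at most $2T$. Except with probability $2T/K=1/20$, some sign is never inspected, and then $\max_k\zeta_kz_k\ge0$ at every call.

The reference run is independent of $p$. By (6), the probability that some call has $y\notin G$ is at most $2Te^{-2q}\le e^{-q}\le1/20$.

At any point with $y\in G$ and $\max_k\zeta_kz_k\ge0$, the reference answer is also valid for $f$, and we define $\gamma$ to agree with it there. The actual and reference runs then coincide with probability at least $9/10$.

By the symmetry between $p$ and $-p$, the reference output is within $\delta$ of $p$ with probability at most $1/2$. The success probability, averaged over the instances and seeds, is therefore at most $3/5<2/3$. □

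**Corollary 5.2 (Feasible iterates).** *For every $m\ge1$ and $M\in[0,1]$, a deterministic or randomized method that makes all its calls in $X(0)$ needs at least $cL^2\delta^{-4}$ calls on $\mathcal P(m,L,M)$.*

**Proof.** Repeat the preceding proof with $\varepsilon=\ell^2$. Every call has $y=0\in G$. □

This covers the conditional subgradient method of Larsson et al. (1998) with any step lengths, normal terms and averaging weights. Its worst-case error cannot decrease faster than $t^{-1/4}$, even with one equality constraint and a quadratic perturbation function.

**Remark 5.3.** If $L\ge\max\{64,4\sqrt m\}$, then Thms. 3.4, 3.6 and 5.1 also hold for programs with inequality constraints only. Carry out the constructions with $L/2$ in place of $L$, subtract $2\sum_iy_i$ from $f$, and impose $y\le u$. All partial derivatives of $v_w$ on $U$ are at most $2$. By convexity, $v_w(y)-2\sum_iy_i$ is minimized over $y\le u$ at $y=u$. The new perturbation function on $U$ is thus $v_w(u)-2\sum_iu_i$, and the shadow prices are shifted by a known vector.

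## 6 CONCLUSIONS AND FURTHER RESEARCH

For quadratic perturbation functions, the results determine when ergodic multipliers have the optimal worst-case order. Among methods with feasible iterates, they always do. Among deterministic methods, they do exactly when $m$ is at least of order $\delta^{-1}$. Among randomized methods, the threshold is $\delta^{-2}$, up to logarithmic factors.

We have not determined the randomized complexity below the last threshold. For $M=0$ and fixed $L$, ignoring logarithms, it lies between $m\delta^{-2}$ and $\min\{m^2\delta^{-2},\sqrt m\,\delta^{-3}\}$. Cor. 4.4 shows that the bound obtained from Le. 3.3 cannot extend unchanged to randomized methods.

A second question concerns the dimension. Our lower bounds use a number of variables proportional to the number of calls, and say nothing about small $n$, where cutting-plane methods apply.
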